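# Identification of Confounded Treatment Effects from Independence of Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from many environments can reveal unmeasured confounding, because confounding makes independent causal mechanisms appear dependent. We show that the same principle can also remove the confounding. We consider a binary treatment whose assignment depends in an unknown way on the untreated potential outcome. The distribution of that outcome and the assignment rule may both change between environments, provided that they change independently. The treatment acts through an unknown increasing map shared by the environments. Under regularity conditions and a relevance condition on the observed distributions, we prove that the true map is the only one that makes the two mechanisms independent. Seven individuals per environment suffice to determine it, and we give an estimator that is consistent as the number of environments grows. No parametric model, exclusion restriction, completeness or faithfulness is assumed. Instrumental variables and shadow variables are the two extreme cases of the independence assumption in which one mechanism never changes.

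## 1. Introduction

Observational studies often pool hospitals, schools or regions that differ both in their populations and in how they assign treatment. The principle of independent causal mechanisms (ICM) suggests that these two kinds of differences carry no information about each other (Peters et al., 2017). Karlsson & Krijthe (2025) formalized this idea in a potential outcome model whose mechanisms are drawn at random for each environment. They proposed to reject unconfoundedness when the fitted treatment and outcome mechanisms are dependent across environments.

A rejection leaves the analyst without an estimate. The environment cannot serve as an instrument, since it is allowed to affect the outcome directly. However, any conjectured treatment effect can be subtracted from the treated outcomes, after which independence can be tested again. This leads to our question: *Is the true effect the only one whose removal makes the mechanisms independent?*

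One might expect the answer to be no. In a linear Gaussian model with a continuous treatment, every conjectured effect can pass (Section 6). We show that a binary treatment with a continuous outcome behaves differently.

**Contributions.** We prove that two different effects can both pass only if the control outcome densities have a specific oscillating form (Theorem 4.4). A simple relevance condition excludes this form, and the effect is then nonparametrically identified by one conditional independence among seven individuals (Theorem 4.5). We derive a consistent estimator for environments of bounded size (Theorem 5.1), and give counterexamples that mark the limits of the result. Two examples illustrate the setting.

**Example 1.** Physicians treat according to a prognosis that the analyst does not record. Case mix differs between hospitals, and so does the rule that links prognosis to treatment. Our independence assumption says that a hospital's rule is uninformative about its case mix.

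**Example 2.** In environment $s$, let $Y^0\sim N(m_s,1)$, let treatment have log odds $\alpha_s+\lambda_sY^0$ with $\lambda_s>0$, and let $Y^1=h_\star(Y^0)$ for an increasing diffeomorphism $h_\star$. The three parameters are bounded and non-degenerate, and $m_s$ is independent of $(\alpha_s,\lambda_s)$. Every environment is confounded and neither mechanism is invariant. The treatment rate is also correlated with $m_s$, the direct effect of the environment. Our result identifies $h_\star$ without knowledge of the normal or logistic forms.

## 2. Related Works

ICM has been used to detect hidden confounding by Karlsson & Krijthe (2023; 2025), Mameche et al. (2024) and Nanavati et al. (2026). Janzing & Schölkopf (2018) use it to estimate confounding strength in high-dimensional linear models. The translation of ICM into conditional independences between individuals is due to Guo et al. (2023), and Guo et al. (2024) use it to identify effects without hidden confounders. We are not aware of an earlier nonparametric identification of a confounded effect from independence of these two mechanisms.

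The closest identification results hold one mechanism fixed. If the potential outcome distribution is invariant, the environment is an instrument, and the map between potential outcomes is identified under rank or monotonicity conditions (Chernozhukov & Hansen, 2005; Vuong & Xu, 2017). If the assignment rule is invariant, the environment is a shadow variable. Identification then follows from completeness, with no need for a shared effect (D'Haultfœuille, 2010; see also Tchetgen Tchetgen, 2014). A constant is independent of everything, so our independence assumption contains both cases. The analyst need not know which of them holds, if either. Our relevance condition differs from those in these works.

Other methods allow the environment to affect the outcome at the price of further structure. Kolesár et al. (2015) and Bowden et al. (2015) use linear models in which direct effects are uncorrelated with first-stage effects, which fails in Example 2. Bruneel-Zupanc & Beyhum (2024) need two complementary quasi-instruments. Schur et al. (2026) identify an invariant linear effect from contrasts between environments. For a binary treatment, their two identifying conditions hold together only when there is no confounding bias.

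We borrow several ideas. Subtracting a conjectured effect and inverting a test is Robins' g-estimation of structural nested distribution models (see Vansteelandt & Joffe, 2014). Prior independence between the outcome model and the assignment mechanism appears in Rubin (1978). Iterating a monotone map to prove identification was done by Torgovitsky (2015) and D'Haultfœuille & Février (2015). Finally, independence in two factorizations is known to force Dirichlet laws (Darroch & Ratcliff, 1971; Geiger & Heckerman, 1997). That phenomenon guides our proof, but we have infinitely many cells and only seven moments, and we do not use those theorems.

## 3. Setup

### 3.1 Notation & data structure

Environments $s=1,\dots,K$ are drawn i.i.d. Each has a law $P_s$ for a treatment $A\in\{0,1\}$ and real potential outcomes $(Y^0,Y^1)$. Individuals are i.i.d. given their environment, and we observe $(A,Y)$ with $Y=Y^A$ for at least seven individuals in each. We suppress baseline covariates. If they are discrete, the results apply within each stratum.

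Let $q_{a,s}(y)$ be a jointly measurable density of $P_s(A=a,\,Y\in dy)$. We usually drop $s$ and regard $q_a(y)$ as a random variable. The symbol $\mathbb E$ averages over environments, and $\|\cdot\|_7$ is the corresponding $L^7$ norm. Let $\mathcal H$ be the set of increasing $C^1$ diffeomorphisms of $\mathbb R$.

### 3.2 Assumptions on outcomes and effects

**Assumption 3.1 (Positivity and regularity).** For $a\in\{0,1\}$ and each $y$, we have $q_a(y)>0$ almost surely. The map $y\mapsto q_a(y)$ is continuous into $L^7$, and $\int\|q_a(y)\|_7\,dy<\infty$.

Positive continuous densities with a locally bounded, integrable envelope satisfy this assumption.

**Assumption 3.2 (Shared effect).** There is an $h_\star\in\mathcal H$ such that, in almost every environment, $Y^1$ and $h_\star(Y^0)$ have the same law given $A=1$.

A constant effect $\tau$ corresponds to $h_\star(y)=y+\tau$. Individual ranks need not be preserved. Knowing $h_\star$ gives the law of $Y^0$ among the treated, and hence all quantile effects on the treated. When the means exist, the average effect on the treated in environment $s$ is $E_{P_s}[Y-h_\star^{-1}(Y)\mid A=1]$. We do not assume unconfoundedness.

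## 4. An identification strategy

### 4.1 Assumptions on variation between environments

The two mechanisms are the density $f_s$ of $Y^0$ and the assignment rule $\pi_s(y)=P_s(A=1\mid Y^0=y)$.

**Assumption 4.1 (Independent mechanisms).** The random functions $f_s$ and $\pi_s$ are independent.

Under unconfoundedness, $\pi_s$ is constant in $y$, and this is a distributional version of the independence assumption of Karlsson & Krijthe (2025). We let $\pi_s$ depend on $y$, in a different way in each environment.

**Assumption 4.2 (Relevance).** With positive probability, two independently drawn environments $s,s'$ have a ratio $y\mapsto q_{0,s}(y)/q_{0,s'}(y)$ that is continuous and takes no value infinitely often.

This condition involves only the observed outcomes of controls. In Example 2 the ratio is non-constant when $m_s\ne m_{s'}$. Each level set is then the zero set of a nonzero sum of at most four real exponentials, so it is finite.

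### 4.2 A testable implication for each candidate effect

For $h\in\mathcal H$, define $U^h=Y$ if $A=0$, and $U^h=h^{-1}(Y)$ if $A=1$. Within an environment, $(A,U^h)$ has density $q^h_a(u)$ and $U^h$ has density $f^h(u)$, where

$$q_0^h(u)=q_0(u),\qquad q_1^h(u)=q_1(h(u))\,h'(u),\qquad f^h=q_0^h+q_1^h .$$

The mechanisms implied by $h$ are $f^h$ and $\pi^h=q_1^h/f^h$. For seven individuals from one random environment, consider the hypothesis

$$H_0(h):\qquad (A_1,\dots,A_6)\ \perp\!\!\!\perp\ U^h_7\ \mid\ (U^h_1,\dots,U^h_6).$$

Here we do not condition on the environment.

**Lemma 4.3.** *Under Assumptions 3.2 and 4.1, $H_0(h_\star)$ is true.*

The proof is in Appendix A.1.

### 4.3 Wrong effects lead to mechanism dependencies

We first describe what must happen if two candidates pass. This result uses no causal assumption (see Appendix A.2 for the proof).

**Theorem 4.4.** *Let Assumption 3.1 hold, and suppose that $H_0(h)$ and $H_0(\tilde h)$ are both true. Put $g=\tilde h^{-1}\circ h$, with iterates $g^j$. For Lebesgue-almost every $y$ with $g(y)\neq y$, there are random variables $Z>0$ and $\xi$, and constants $a_j,b_j>0$, such that almost surely*

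$$q_0(g^j(y))=a_jZ+(-1)^jb_j\,\xi\qquad\text{for all }j\in\mathbb Z. \tag{1}$$

The two candidates pair control outcomes with treated outcomes in two different ways, and following the pairings alternately produces an infinite chain. Suppose two adjacent links of the chain both vary between environments. We show that each implied assignment rule then updates like a Pólya urn. Continuity forces a weighted average of each rule to be constant in $y$, which would give the chain infinite mass. Thus every other link is non-random, and (1) follows.

The alternating signs in (1) are incompatible with relevance. This gives the main result (see Appendix A.3).

**Theorem 4.5.** *Under Assumptions 3.1, 3.2, 4.1 and 4.2, for every $h\in\mathcal H$,*

$$H_0(h)\text{ is true}\iff h=h_\star .$$

*In particular, $h_\star$ is identified by the joint law of $(A_i,Y_i)_{i=1}^7$ from a random environment.*

The conclusion holds for every law of the mechanisms that meets the assumptions, so no genericity condition is involved. The model also remains falsifiable, since it is refuted when no $h$ passes. When some $h$ does pass, $\pi_s^{h}$ is the true assignment rule. Environment $s$ then satisfies $Y^0\perp\!\!\!\perp A$ exactly when this function is almost everywhere constant.

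## 5. Algorithm

The estimator has two stages. First, take seven individuals from each environment and estimate their joint density $p$ on $(\{0,1\}\times\mathbb R)^7$. For each treatment pattern we use a Gaussian kernel estimate, weighted by the frequency of the pattern. The bandwidth satisfies $b_K\to0$ and $Kb_K^7\to\infty$. Call the result $\hat p$.

Second, measure the departure from $H_0(h)$. For a density $r$ of the seven observations, let $r^h$ be the induced density of $(\mathbf A,\mathbf U,U_7^h)$, where $\mathbf A=A_{1:6}$ and $\mathbf U=U^h_{1:6}$. Define

$$\Delta(r,h)=\big\|\,r^h(\mathbf a,\mathbf u,u_7)-r^h(\mathbf a\mid\mathbf u)\,r^h(\mathbf u,u_7)\,\big\|_{L^1}.$$

We return a minimizer $\hat h$ of $\Delta(\hat p,\cdot)$ over a class $\mathcal H_0\subset\mathcal H$. Convergence in $\mathcal H$ means locally uniform convergence of $h$ and $h'$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.5, if $\mathcal H_0$ is compact and contains $h_\star$, then $\hat h\to h_\star$ almost surely as $K\to\infty$.*

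The proof is in Appendix A.4. No mechanism of any single environment has to be estimated.

## 6. Counterexamples

Whenever $f^h$ and $\pi^h$ are independent, setting $Y^0=U^h$ and $Y^1=h(U^h)$ gives a model that satisfies Assumptions 3.2 and 4.1 and reproduces the data. Below, $\varphi$ is the standard normal density and $\zeta_s$ is uniform on $[0,1/2]$.

### 6.1 Can relevance be dropped?

Let $f_s(y)=\varphi(y)(1+\zeta_s\sin2\pi y)$, let treatment be a fair coin, and let $Y^1=Y^0$. For $h(y)=y+1$, the implied rule is $\varphi(y+1)/(\varphi(y)+\varphi(y+1))$, which is non-random. Effects $0$ and $1$ are therefore indistinguishable, although the environments differ.

### 6.2 Is continuity needed?

Let $G_{a,j}$ be independent gamma variables with shape $2^{-|j|}$ and unit scale. Put $q_a(y)=G_{a,\lfloor y\rfloor}/\sum_{b,j}G_{b,j}$. Every part of Assumption 3.1 except continuity holds. The sum of two independent gamma variables with equal scale is independent of their ratio, so $f^h$ and $\pi^h$ are independent for every integer shift $h$. But the variables $q_0(y+j)$ are linearly independent, so (1) fails.

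### 6.3 Can the effect vary freely between environments?

Let $f_s(y)=\varphi(y)(1+\zeta_s\tanh y)$, let treatment be a fair coin, and let $Y^1=Y^0$. All four assumptions hold. Choose an even continuous $r$ with $|r|<1/2$, $\int r\varphi=0$ and $c=\int y\tanh(y)\,r(y)\varphi(y)\,dy\ne0$.

A second model gives $Y^0$ the density $f_s(1+r)$, uses the non-random rule $1-1/(2+2r)$, and gives $Y^1$ the density $f_s$ among the treated. It has the same observed law and satisfies Assumption 4.1. Its effect on the treated is $-2c\,\zeta_s$ rather than $0$.

### 6.4 Does the result extend to continuous treatments?

Consider a special case of the linear model of Karlsson & Krijthe (2025), without outcome noise:

$$U\sim N(m_s,1),\qquad A=\alpha_s+U+\varepsilon,\qquad Y^a=U+\tau a,$$

where $m_s,\alpha_s,\varepsilon$ are independent standard normals. The environment mean of $(A,Y)$ is Gaussian, and its covariance equals the covariance within an environment. For any $\tau'$, the mean of $U'=Y-\tau'A$ is therefore independent of the intercept in the regression of $A$ on $U'$. These are the only parameters that vary, so every $\tau'$ gives independent mechanisms. A related failure of faithfulness is discussed by Karlsson & Krijthe (2023, Appendix D).

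## 7. Discussion

Assumption 4.1 concerns selection on $Y^0$ itself. It does not follow from independent mechanisms for a hidden cause of which $Y^0$ is a noisy or environment-dependent function. Some commitment of this kind is unavoidable. If the hidden variable is unrestricted, every $h$ fits: taking it to be $(U^h,\pi_s^h(U^h))$ makes both the treatment and the outcome mechanism non-random. Our assumption is most plausible when treatment responds to prognosis and local policies are not tuned to local populations.

We do not know whether seven is the smallest sufficient number of individuals. Theorem 5.1 gives no rate, and we have not studied the estimator numerically. Estimation is likely to be difficult near the examples of Section 6, as it is with weak instruments.

## 8. Conclusion

For a binary treatment with a shared effect on a continuous outcome, independence of mechanisms can identify the effect under unmeasured confounding. The invariance required of an instrument or a shadow variable can be relaxed to independent variation, even when every environment is small.

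## A. Proofs

### A.1 Proof of Lemma 4.3

In almost every environment, $(A,U^{h_\star})$ has the law of $(A,Y^0)$. By Assumption 4.1, the density of $(A_{1:6},U^{h_\star}_{1:7})$ is

$$\mathbb E\Big[\prod_{i\le6}\pi(u_i)^{a_i}(1-\pi(u_i))^{1-a_i}\Big]\ \mathbb E\Big[\prod_{i\le7}f(u_i)\Big].$$

The first factor is the conditional law of $A_{1:6}$ given $U^{h_\star}_{1:7}$, and it does not involve $u_7$. ∎

### A.2 Proof of Theorem 4.4

We need five lemmas. Throughout, $V\propto V'$ means that $V=cV'$ almost surely for a constant $c>0$.

A *monomial of degree $m$* is a positive constant times a product of $m$ factors $q_a(y)$, with repetitions allowed. For a monomial $W$, put

$$\mathbb E_W[X]=\mathbb E[WX]/\mathbb E[W].$$

An *$h$-switch* replaces one factor $q^h_a(u)$ of a monomial by $q^h_{1-a}(u)$. By Assumption 3.1 and Hölder's inequality, expectations of monomials of degree at most seven are positive, finite and continuous in their arguments.

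**Lemma A.1.** *Suppose $H_0(h)$ holds. Let $W$ have degree $m$, and let $X$ be a product of $r$ factors of the form $f^h(u)$, with $m+r\le7$. Then $h$-switches of $W$ leave $\mathbb E_W[X]$ unchanged.*

*Proof.* We may assume $m\le6$ and $W=\prod_{i\le m}q^h_{a_i}(u_i)$. The function

$$\theta=\mathbb E\Big[W\prod_{m<i\le7}f^h(u_i)\Big]\Big/\,\mathbb E\Big[\prod_{i\le7}f^h(u_i)\Big]$$

is a continuous version of $\Pr(A_{1:m}=a_{1:m}\mid U^h_{1:7}=u_{1:7})$. By $H_0(h)$ and continuity, it does not depend on $u_7$. By symmetry it depends on none of $u_{m+1},\dots,u_7$.

Multiply by the denominator and integrate out unused variables, using $\int f^h=1$. With $V=\prod_{i\le m}f^h(u_i)$, this gives $\mathbb E[WX]=\theta\,\mathbb E[VX]$ and $\mathbb E[W]=\theta\,\mathbb E[V]$. Their ratio does not involve $a_{1:m}$. ∎

**The chain.** Now assume both $H_0(h)$ and $H_0(\tilde h)$. For $y$ with $g(y)\ne y$, put $y_j=g^j(y)$ and $J_j=(g^j)'(y)$, and define

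$$w_{2j}=q_0(y_j)J_j,\qquad w_{2j+1}=q_1^h(y_j)J_j=q_1^{\tilde h}(y_{j+1})J_{j+1}. \tag{2}$$

The last equality follows from $h=\tilde h\circ g$.

A small interval $I$ around such a point is disjoint from $g(I)$. Since $g$ is increasing, all the intervals $g^j(I)$ are then disjoint. A change of variables gives

$$\int_I\sum_k\|w_k\|_7\,dy\le\int\|q_0\|_7+\int\|q_1\|_7<\infty .$$

Hence $\sum_k\|w_k\|_7<\infty$ for almost every $y$ with $g(y)\ne y$. Fix such a $y$, and define in $L^7$

$$\mu_k=w_k+w_{k+1},\qquad F_k=\sum_{i\le k}w_i,\qquad Z=\sum_iw_i .$$

Let $h_k=h$ for even $k$ and $h_k=\tilde h$ for odd $k$. By (2), $\mu_k$ is a constant multiple of a value of $f^{h_k}$. Exchanging a factor $w_k$ for $w_{k+1}$, or conversely, is an $h_k$-switch, which we call a *switch at $k$*.

We have $F_l=\mu_{l-1}+\mu_{l-3}+\cdots$, and $Z$ is the sum of the $\mu_k$ over either parity. So Lemma A.1 gives the following.

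> **(I)** If $\deg W\le5$, then $h_k$-switches preserve the first moments, second moments and cross moments under $\mathbb E_W$ of $Z$ and the $F_l$ with $l-k$ odd.

For $\deg W\le5$, write $\bar X=\mathbb E_W[X]$, $\rho_k=\bar w_k/\bar\mu_k$ and $R_k=w_k-\rho_k\mu_k$. These quantities depend on $W$. They satisfy

$$F_k=(1-\rho_k)F_{k-1}+\rho_kF_{k+1}+R_k,\qquad R_k=\frac{\bar w_k\bar w_{k+1}}{\bar\mu_k}\Big(\frac{w_k}{\bar w_k}-\frac{w_{k+1}}{\bar w_{k+1}}\Big). \tag{3}$$

Applying Lemma A.1 to $Ww_k$ and $Ww_{k+1}$ gives

$$\mathbb E_W[R_kX]=0\qquad\text{for }X=1,\ X=Z,\text{ and }X=F_l\text{ with }l-k\text{ odd}. \tag{4}$$

In particular, $\mathbb E_W[w_kZ]/\bar w_k$ does not depend on $k$. Summing over $k$ identifies the constant:

$$\mathbb E_W[w_kZ]=\beta_W\bar w_k,\qquad\beta_W=\mathbb E_W[Z^2]/\bar Z. \tag{5}$$

Call $k$ *frozen* if $w_k\propto w_{k+1}$, and *free* otherwise. By (3), for any $W$, the index $k$ is frozen exactly when $R_k=0$ almost surely.

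If $k$ is free and $V$ is a monomial of degree at most four, the Cauchy–Schwarz inequality gives $\mathbb E[Vw_k^2]\,\mathbb E[Vw_{k+1}^2]>\mathbb E[Vw_kw_{k+1}]^2$. Thus $\rho_k$ is strictly larger for $W=Vw_k$ than for $W=Vw_{k+1}$. The means $\bar F_{k\pm1}$ are the same in both cases by (I). Therefore (3) yields

$$\mathbb E_{Vw_k}[F_k]>\mathbb E_{Vw_{k+1}}[F_k]\qquad\text{if $k$ is free}. \tag{6}$$

**Lemma A.2.** *The index $k$ is frozen if and only if $F_k\propto Z$.*

*Proof.* Take $W=1$. If $F_k\propto Z$, then $R_k$ is a linear combination of $Z,F_{k-1},F_{k+1}$. It is orthogonal to all three by (4), so it vanishes.

Conversely, suppose $R_k=0$. If $l-k$ is odd, then $\mathbb E[R_lF_k]=0$ by (4). If $l-k$ is even, the same holds because $F_k$ is a linear combination of $F_{k\pm1}$. By (3), there is thus a constant $\alpha>0$ with $\mathbb E[w_lF_k]=\alpha\bar w_l$ for all $l$. By (5), $F_k-(\alpha/\beta_1)Z$ is orthogonal to every $w_l$. It lies in their closed span in $L^2$, so it vanishes. ∎

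Call a monomial $B$ a *base for $k$* if it is the product of one factor from $\{w_{k-1},w_k\}$ and one from $\{w_{k+1},w_{k+2}\}$. A base permits a switch at $k-1$ and a switch at $k+1$.

**Lemma A.3.** *Let $k$ be free and have a free neighbour, and let $B$ be a base for $k$. Fix $z\in\mathbb R$, and let $\mathcal W$ be either of the families*

$$\{Bw_k^jw_{k+1}^{2-j}:0\le j\le2\},\qquad\{Bw_k^jw_{k+1}^{2-j}\,q_a^{h_k}(z):0\le j\le2,\ a\in\{0,1\}\}.$$

*Then there is a constant $C>0$ such that $\mathbb E_W[R_k^2]=C\rho_k(1-\rho_k)$ for all $W\in\mathcal W$.*

*Proof.* The members of $\mathcal W$ are related by $h_k$-switches. By (I), the means $t_{k\pm1}=\bar F_{k\pm1}$ and the second and cross moments of $F_{k\pm1}$ are constant on $\mathcal W$. Put

$$t=\bar F_k=(1-\rho_k)t_{k-1}+\rho_kt_{k+1}.$$

Since $t_{k-1}<t_{k+1}$, the quantity $\rho_k$ is a fixed affine function of $t$. By (6), $t$ takes at least three values on $\mathcal W$. By (3) and (4),

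$$\mathbb E_W[R_k^2]=\mathbb E_W[F_k^2]-S(t),\qquad S(t)=\mathbb E_W\big[((1-\rho_k)F_{k-1}+\rho_kF_{k+1})^2\big].$$

Here $S$ is a fixed polynomial of degree at most two, with $S(t_i)=\mathbb E_W[F_i^2]$ for $i=k\pm1$. We will show that $\mathbb E_W[F_k^2]$ is also such a polynomial, with the same values at $t_{k\pm1}$.

*Step 1: lines.* Let $n,n'$ be adjacent indices. By (3) and (4), there is an affine function $\Lambda^W_{n,n'}$ with

$$\Lambda^W_{n,n'}(\bar F_i)=\mathbb E_W[F_iF_{n'}]\qquad\text{for }i=n-1,\,n,\,n+1 .$$

It is determined by the two cases $i=n\pm1$. By (I), it is therefore unchanged by $h_n$-switches.

*Step 2: the polynomial.* Let $l$ be a free neighbour of $k$. For $W\in\mathcal W$, obtain $W'$ by switching the corresponding factor of $B$ at $l$. The monomials $W'$ are again related to each other by $h_k$-switches. Hence

$$\Lambda=\Lambda^W_{k,l},\qquad\Lambda'=\Lambda^{W'}_{k,l},\qquad t_l'=\mathbb E_{W'}[F_l]$$

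do not depend on $W\in\mathcal W$. Also $t_l'\ne t_l$ by (6).

Passing from $W$ to $W'$ is an $h_l$-switch. It preserves both $t$ and the function $M=\Lambda^W_{l,k}$. Consequently

$$M(t_l)=\mathbb E_W[F_kF_l]=\Lambda(t),\qquad M(t_l')=\mathbb E_{W'}[F_kF_l]=\Lambda'(t),\qquad M(t)=\mathbb E_W[F_k^2].$$

Since $M$ is affine,

$$\mathbb E_W[F_k^2]=Q_l(t),\qquad Q_l(x):=\Lambda(x)+\frac{x-t_l}{t_l'-t_l}\big(\Lambda'(x)-\Lambda(x)\big).$$

The polynomial $Q_l$ has degree at most two and does not depend on $W$. It satisfies $Q_l(t_l)=\Lambda(t_l)=S(t_l)$.

*Step 3: the other endpoint.* Let $i$ be the other neighbour of $k$. If $i$ is free, Step 2 also gives a polynomial $Q_i$. It agrees with $Q_l$ at three points, so $Q_l(t_i)=Q_i(t_i)=S(t_i)$.

If $i$ is frozen, then $F_i=cZ$ by Lemma A.2. Both kinds of switch preserve the first two moments of $Z$. Thus $\mathbb E_{W'}[F_i]=t_i$ and $\beta_W=\beta_{W'}=:\beta$. By (5),

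$$\Lambda(t_i)=\mathbb E_W[F_iF_l]=c\beta t_l,\qquad\Lambda'(t_i)=\mathbb E_{W'}[F_iF_l]=c\beta t_l'.$$

So $Q_l(t_i)=c\beta t_i=c^2\,\mathbb E_W[Z^2]=S(t_i)$ in this case too.

As a polynomial in $\rho_k$, the difference $Q_l-S$ therefore vanishes at $0$ and at $1$, so it equals $C\rho_k(1-\rho_k)$. Finally $C>0$, because $k$ is free. ∎

The next lemma concerns only five binary variables.

**Lemma A.4.** *Let $(T_1,\dots,T_4,G)$ have a strictly positive law on $\{0,1\}^5$ that is symmetric in the $T_i$. Suppose that $\operatorname{Corr}(T_3,T_4\mid T_1,T_2)$ and $\operatorname{Corr}(T_3,T_4\mid T_1,T_2,G)$ are positive constants $\kappa$ and $\kappa'$. For $j=0,1,2$, put*

$$m_j=\Pr(T_3=1\mid T_1+T_2=j),\qquad u_j=\Pr(G=1\mid T_1+T_2=j).$$

*Then $m$ is strictly increasing, and either $u$ is constant, or $u=m$, or $u=1-m$.*

*Proof.* Positivity gives $\kappa,\kappa'<1$. We have

$$\Pr(T_4=1\mid T_1+T_2=j,\ T_3=x)=(1-\kappa)m_j+\kappa x .$$

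By symmetry the left side depends only on $j+x$. Hence

$$m_j=m_0+\frac{\kappa j}{1-\kappa},\qquad\Pr(T_4=1\mid T_1+T_2+T_3=i)=(1-\kappa)m_0+\kappa i. \tag{7}$$

The same formulas hold given $G=e$, with $\kappa'$ in place of $\kappa$ and conditional means $m_j^e$. In particular, $d=m_j^1-m_j^0$ does not depend on $j$.

If $d=0$, then $\Pr(G=1\mid T_1,T_2,T_3)$ does not depend on $T_3$. By symmetry it is constant, and so is $u$.

Suppose $d\ne0$. The identity $m_j=m_j^0+d\,u_j$ shows that $u_j$ is affine in $j$. Put $\tilde u_i=\Pr(G=1\mid T_1+T_2+T_3=i)$. Averaging the second formula in (7) over $G$ gives

$$(1-\kappa)m_0+\kappa i=(1-\kappa')(m_0^0+d\,\tilde u_i)+\kappa'i .$$

So $\tilde u_i$ is affine in $i$, with some slope $d'$. Now compute $\operatorname{Cov}(T_3,G\mid T_1+T_2=j)$ by conditioning first on $G$ and then on $T_3$. This gives

$$d\,u_j(1-u_j)=d'\,m_j(1-m_j),\qquad j=0,1,2.$$

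Both sides are polynomials of degree at most two in $j$, so they are identical. The left side is nonzero, so $d'\ne0$. Comparing roots, the affine function $u$ takes the values $0$ and $1$ at the same two points as $m$ does. Hence $u=m$ or $u=1-m$. ∎

**Lemma A.5.** *Let $k$ be free and have a free neighbour, and let $B$ be a base for $k$. Then $\mathbb E_B[q_1^{h_k}(z)]\,/\,\mathbb E_B[q_0(z)]$ does not depend on $z\in\mathbb R$.*

*Proof.* By (2), there are $a$ and $z_0$ such that $(w_k,w_{k+1})$ is a constant multiple of $(q_a^{h_k}(z_0),q_{1-a}^{h_k}(z_0))$. For $z\in\mathbb R$, put $v_1=q_a^{h_k}(z)$ and $v_0=q_{1-a}^{h_k}(z)$. Define a law for $(T_1,\dots,T_4,G)$ by giving each outcome with $\sum_iT_i=j$ and $G=e$ the weight

$$\mathbb E\big[B\,w_k^j\,w_{k+1}^{4-j}\,v_e\big].$$

Summing out a $T_i$ replaces its factor by $\mu_k$, and summing out $G$ replaces $v_e$ by $f^{h_k}(z)$. The total degree is seven. By Lemma A.1, these replacement factors multiply all remaining weights by a common constant. So each marginal law is obtained by deleting the factors of the omitted variables. In particular, the law of $(T_1,\dots,T_4)$ does not depend on $z$, and

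$$\Pr(G=1)=\mathbb E_B[v_1]\big/\mathbb E_B[v_0+v_1]. \tag{8}$$

Conditioning on $(T_1,T_2)$, or on $(T_1,T_2,G)$, selects a monomial $W$ in the first or second family of Lemma A.3. The conditional probabilities of the four values of $(T_3,T_4)$ are then $\mathbb E_W[w_iw_{i'}]/\mathbb E_W[\mu_k^2]$, for $i,i'\in\{k,k+1\}$. Since $\mu_k=F_{k+1}-F_{k-1}$, equation (4) shows that $T_3$ has conditional mean $\rho_k$. The conditional correlation of $T_3$ and $T_4$ is therefore

$$\frac{\mathbb E_W[R_k^2]}{\rho_k(1-\rho_k)\,\mathbb E_W[\mu_k^2]} .$$

By Lemma A.3 and (I), this is a positive constant on each family. Thus Lemma A.4 applies for every $z$.

The vector $m$ does not depend on $z$, and $u$ is continuous in $z$. The three alternatives in Lemma A.4 describe disjoint closed subsets of $\mathbb R^3$. At $z=z_0$ we have $u=m$, because $(T_1,T_2,G)$ and $(T_1,T_2,T_3)$ then have the same law. As $\mathbb R$ is connected, $u=m$ for all $z$.

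Averaging over $(T_1,T_2)$ gives $\Pr(G=1)=\Pr(T_3=1)$, which does not depend on $z$. The claim follows from (8). ∎

We can now prove the theorem.

*Proof of Theorem 4.4.* Suppose that $k$ and $k+1$ are both free. The monomial $B=w_kw_{k+2}$ is a base for each of them. Applying Lemma A.5 to both and using (2), we find constants $c,\tilde c>0$ with

$$c\,\mathbb E_B[w_{2j}]=\mathbb E_B[w_{2j+1}]=\tilde c\,\mathbb E_B[w_{2j+2}]\qquad\text{for all }j\in\mathbb Z .$$

A positive geometric sequence indexed by $\mathbb Z$ has infinite sum. This contradicts $\mathbb E_B[Z]<\infty$, so no two consecutive indices are free.

Next suppose that $k$ and $k+1$ are both frozen. Lemma A.2 gives $w_{k+1}=F_{k+1}-F_k\propto Z$, and hence $w_k\propto Z$ and $w_{k+2}\propto Z$. Then $F_{k-1}\propto Z$ and $F_{k+2}\propto Z$, so $k-1$ and $k+2$ are frozen. By induction all indices are frozen.

Thus either all indices are frozen, or free and frozen indices alternate. In both cases there is a parity whose indices are all frozen. Take $W=1$ and put $e_i=w_i-\bar w_iZ/\bar Z$. For $l$ of that parity, $w_l\propto w_{l+1}$ gives

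$$e_{l+1}=(\bar w_{l+1}/\bar w_l)\,e_l .$$

Also $w_{l+1}+w_{l+2}=F_{l+2}-F_l\propto Z$, which gives $e_{l+2}=-e_{l+1}$. So for every $i$, the variable $e_{i+2}$ is a negative constant times $e_i$. With $\xi=e_0$, the identity $q_0(y_j)J_j=\bar w_{2j}Z/\bar Z+e_{2j}$ is (1). ∎

### A.3 Proof of Theorem 4.5

Lemma 4.3 shows that $H_0(h_\star)$ holds. Suppose $H_0(h)$ also holds for some $h\ne h_\star$, and take $\tilde h=h_\star$. The set $\{y:g(y)\ne y\}$ is open and nonempty, so it contains a point $y$ satisfying (1). The sequence $y_j=g^j(y)$ is strictly monotone. For almost every pair of environments,

$$q_{0,s}(y_j)Z_{s'}-q_{0,s'}(y_j)Z_s=(-1)^jb_j\,(\xi_sZ_{s'}-\xi_{s'}Z_s)\qquad\text{for all }j.$$

Hence $q_{0,s}/q_{0,s'}-Z_s/Z_{s'}$ either vanishes at every $y_j$ or alternates in sign along the sequence. Whenever the ratio is continuous, it therefore takes the value $Z_s/Z_{s'}$ infinitely often. This contradicts Assumption 4.2. ∎

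### A.4 Proof of Theorem 5.1

Devroye (1983) proves the following. For any density on $\mathbb R^d$, the kernel estimate from $N$ i.i.d. points, with a probability density as kernel, converges almost surely in $L^1$ if $b_N\to0$ and $Nb_N^d\to\infty$. Applying this conditionally on the treatment patterns, together with the law of large numbers for their frequencies, gives $\|\hat p-p\|_{L^1}\to0$ almost surely.

Let $r,\tilde r$ be densities of $(\mathbf A,\mathbf U,U_7)$ at $L^1$ distance $\epsilon$. Then

$$\big\|r(\mathbf a\mid\mathbf u)r(\mathbf u,u_7)-\tilde r(\mathbf a\mid\mathbf u)\tilde r(\mathbf u,u_7)\big\|_{L^1}\le\epsilon+\big\|r(\mathbf a\mid\mathbf u)\tilde r(\mathbf u)-\tilde r(\mathbf a,\mathbf u)\big\|_{L^1}\le3\epsilon .$$

So the criterion is $4$-Lipschitz in the induced density. Transforming the data cannot increase $L^1$ distance, and hence

$$\sup_{h\in\mathcal H}|\Delta(\hat p,h)-\Delta(p,h)|\le4\|\hat p-p\|_{L^1}. \tag{9}$$

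If $h^{(n)}\to h$ in $\mathcal H$, then $p^{h^{(n)}}\to p^h$ pointwise, since $p$ is continuous. By Scheffé's lemma the convergence also holds in $L^1$. Thus $\Delta(p,\cdot)$ is continuous. The same argument applies to $\Delta(\hat p,\cdot)$, so a minimizer $\hat h$ exists.

By Theorem 4.5, $h_\star$ is the only zero of $\Delta(p,\cdot)$. By (9), $\Delta(p,\hat h)\le8\|\hat p-p\|_{L^1}\to0$. Every limit point of $\hat h$ in the compact set $\mathcal H_0$ therefore equals $h_\star$. ∎
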